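# Single-Timescale Actor-Critic Without a Value Function: Convergence on Two-Dimensional and Weakly Dissipative Anosov Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for actor-critic (AC) methods in continuous spaces rely on random transitions and on a value function for the critic to approximate. A chaotic deterministic system under a deterministic policy typically has neither, and its stationary law is typically singular. We prove that AC can still converge on such systems. We consider compact smooth families of policies whose closed loops are Anosov diffeomorphisms of a torus. We require a weak doubling condition, which we verify for all two-dimensional systems and, in every dimension, near volume-preserving systems. The critic runs on-policy TD(0) with overlapping local polynomials. The actor uses one-step derivatives with respect to the action. Each update follows one small random perturbation of the state and a rollout of logarithmic length. For every $\varepsilon>0$, suitable critic parameters give an average squared policy gradient of $\mathcal O(T^{-1/2+\varepsilon})$ after $T$ updates, with no error floor. The main step shows that the TD fixed point recovers Ruelle's linear response. We also show that a locally constant critic with Gaussian windows can retain a gradient bias proportional to the fractal codimension of the stationary law.

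## 1 Introduction

Single-timescale AC updates the actor and the critic with proportional stepsizes. Its finite-time theory began with linear critics (Chen et al., 2021; Olshevsky & Gharesifard, 2023; Chen & Zhao, 2024) and was extended to neural critics by Tian et al. (2024). Our starting point is Anonymous (n.d.), which treats continuous states and actions. That work bounds the average squared policy gradient by $\widetilde{\mathcal O}(T^{-1/2}+m^{-1/2})+\mathcal O(\epsilon_{\rm app})$, where $m$ is the critic width and $\epsilon_{\rm app}$ is the error in approximating the value function.

Many continuous control tasks, including the pendulum in that work, have deterministic dynamics. All the randomness that the analysis needs must then come from the policy, and its constants diverge as the policy noise vanishes. If the noiseless closed loop is chaotic, three further difficulties arise:

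- The state does not mix in total variation.
- The stationary law is typically singular.
- The Bellman equation typically has no square-integrable solution, so $\epsilon_{\rm app}$ is undefined.

Differentiating through long rollouts does not help, because the derivatives grow exponentially. These effects are known as the curse of chaos (Parmas et al., 2018; Metz et al., 2021; Wang et al., 2023; Rudd-Jones et al., 2026).

We show that a TD critic can supply the correct policy gradient in this regime, although there is no value function for it to learn. Table 1 compares the settings.

**Table 1: Settings of single-timescale AC analyses.**

| Reference | Actions | Policy | Mixing | Critic | Value function needed |
|---|---|---|---|---|---|
| Chen & Zhao (2024) | Finite | Random | Total variation | Linear | Yes |
| Tian et al. (2024) | Finite | Random | Total variation | Deep network | Yes |
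| Anonymous (n.d.) | Continuous | Random | Total variation | Deep network | Yes |
| This paper | Continuous | Deterministic | Smooth observables only | Local polynomials | No |

### 1.1 Main Contributions

- **TD learning recovers the linear response.** For smooth Anosov closed loops satisfying weak doubling, the gradient computed from the on-policy TD fixed point has squared error $\mathcal O(N^{\ell-\kappa q})$ (Theorem 4.5). Here $N$ is the critic's resolution, $q$ is its degree, and $\ell,\kappa>0$ depend only on the system. The critic uses neither the state Jacobian nor the stable and unstable directions.

- **AC converges at nearly the usual rate.** Under the same assumptions, and with one-step action derivatives available, a fixed critic gives single-timescale convergence at rate $\mathcal O(T^{-1/2})$ up to this error (Theorem 4.6). A critic with $\mathcal O(T^\varepsilon)$ parameters and a stepsize ratio of order $T^{-\varepsilon}$ gives $\mathcal O(T^{-1/2+\varepsilon})$ with no floor (Corollary 4.7). The size of the injected noise enters only through a logarithm. To our knowledge, this is the first convergence guarantee for a TD-based AC method on chaotic deterministic dynamics.

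- **An accurate critic need not give an accurate gradient.** A locally constant critic with Gaussian windows can converge in mean square to a smooth true value function while its gradient stays biased (Theorem 4.8).

**Notation.** Balls $B(x,\varepsilon)$ and distances on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ use the maximum norm. We write $\mu(u)=\int u\,d\mu$ and denote Lebesgue measure by Leb. The symbols $C$ and $\ell$ denote constants that may grow from line to line. Neither depends on $N$, $T$, $\theta$ or the noise level $\sigma$. The constant $C$ may depend on the degree $q$ and on the number of derivatives being estimated. **The exponent $\ell$ depends on neither of these.** We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

## 2 Preliminaries

**Markov Decision Process.** The state space is $\mathbb T^d$ and the action space is $\mathbb R^{d_a}$. The transition is $s'=F(s,a)$ and the reward is $r(s,a)$. A deterministic policy $\pi_\theta$ defines
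$$f_\theta(s)=F(s,\pi_\theta(s)),\qquad r_\theta(s)=r(s,\pi_\theta(s)).$$

**Hyperbolic dynamics.** A diffeomorphism $f$ is *Anosov* if the tangent bundle has an invariant splitting $E^u\oplus E^s$ such that $df^{-n}$ contracts $E^u$ and $df^n$ contracts $E^s$, uniformly and exponentially. This is the standard model of robust chaos.

A smooth Anosov diffeomorphism $f_\theta$ of a torus has a unique Sinai–Ruelle–Bowen (SRB) measure $\mu_\theta$. It is invariant and describes time averages from Lebesgue-almost every initial state (Bowen, 1975; Katok & Hasselblatt, 1995). The performance function is therefore
$$J(\theta)=\lim_{n\to\infty}\frac1n\sum_{k<n}r_\theta(f_\theta^k s)=\mu_\theta(r_\theta).$$

**Actor-Critic.** For a smooth function $V$, the mean deterministic actor direction (Silver et al., 2014; Heess et al., 2015) is
$$\mathcal G(\theta,V)=\int\Big[\nabla_\theta r_\theta(s)+\partial_\theta f_\theta(s)^\top\nabla V(f_\theta s)\Big]\mu_\theta(ds).\tag{1}$$
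It equals $\nabla J(\theta)$ if $V$ solves the Bellman equation $V=r_\theta-J(\theta)+V\circ f_\theta$. However, if two periodic orbits have different mean rewards, this equation has no solution in $L^2(\mu_\theta)$ (Livšic, 1972).

The gradient exists nonetheless. It is given by the linear response formula of Ruelle (1997):
$$\nabla J(\theta)=\mu_\theta(\nabla_\theta r_\theta)+\sum_{n\ge0}\int\partial_\theta f_\theta(s)^\top\nabla(r_\theta\circ f_\theta^n)(f_\theta s)\,\mu_\theta(ds).\tag{2}$$
The integrands typically grow exponentially with $n$, and the series converges through cancellation.

## 3 The Single-Timescale Actor-Critic Algorithm

### 3.1 Parameterization of the Critic and Policy

Fix a smooth function $\chi\ge0$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\chi(y-k)=1$. Let $\mathbf m(y)$ be the vector of monomials of degree at most $q$, where $q\ge1$. For an integer $N\ge10$, put $h=1/N$ and let $\mathcal Z\subset\mathbb T^d$ be the grid of spacing $h^3$. For $z\in\mathcal Z$, define in local coordinates
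$$\chi_z(s)=h^{2d}\chi\Big(\frac{s-z}{h}\Big),\qquad \mathbf m_z(s)=\mathbf m\Big(\frac{s-z}{h}\Big).$$
Then $\sum_z\chi_z=1$. The critic blends one polynomial per window:
$$\widehat V(\omega;s)=\sum_{z\in\mathcal Z}\chi_z(s)\,\omega_z^\top\mathbf m_z(s).\tag{3}$$
It has $\binom{q+d}{d}N^{3d}$ parameters. The policy may be any smooth parameterization satisfying Section 4.1, including a deep network.

### 3.2 Algorithm Design

Each local polynomial moves toward the common TD target. This is linear TD(0) in which each state $s$ is assigned a window $z$ with probability $\chi_z(s)$, with the update averaged over the assignments. For $q=0$ it reduces to soft state aggregation (Singh et al., 1995).

**Algorithm 1: Single-Timescale Actor-Critic with Local Polynomials**

1. **Input:** $\theta_0$, stepsizes $\alpha,\beta$, rollout length $\tau$, noise level $\sigma\in(0,1]$. Set $\omega_0=0$ and $\eta_0=0$.
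2. **For** $t=0,\dots,T-1$:
3. &emsp;Add $\sigma\varsigma_t$ to the current state, where the $\varsigma_t$ are independent with a fixed smooth, compactly supported density.
4. &emsp;Follow $\pi_{\theta_t}$ for $\tau$ steps and call the resulting state $s_t$.
5. &emsp;Take $a_t=\pi_{\theta_t}(s_t)$. Observe $r_t$ and the new current state $s_t'$.
6. &emsp;$\eta_{t+1}=\eta_t+\beta(r_t-\eta_t)$.
7. &emsp;$\omega_{t+1,z}=\omega_{t,z}+\beta\chi_z(s_t)\big[r_t-\eta_t+\widehat V(\omega_t;s_t')-\omega_{t,z}^\top\mathbf m_z(s_t)\big]\mathbf m_z(s_t)$ for all $z$.
8. &emsp;$\theta_{t+1}=\theta_t+\alpha\,\partial_\theta\pi_{\theta_t}(s_t)^\top\big[\nabla_ar(s_t,a_t)+\partial_aF(s_t,a_t)^\top\nabla\widehat V(\omega_t;s_t')\big]$.

Line 8 needs the action derivatives of the reward and of one transition. If $F(s,a)=F_0(s)+Ba$, it needs $B$ but nothing about $F_0$. No projection is used.

## 4 Analysis of Single-Timescale Actor-Critic

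### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** The maps $F$, $r$ and $(\theta,s)\mapsto\pi_\theta(s)$ are $C^\infty$, and $\pi_\theta$ is periodic in every coordinate of $\theta$.

Periodicity makes the policy family compact. Network weights confined to a box can be written as affine functions of $\sin\theta_i$.

**Assumption 4.2 (Uniform hyperbolicity).** Every $f_\theta$ is an Anosov diffeomorphism.

The distribution $E^u$ is then Hölder continuous, uniformly in $\theta$. Fix a valid Hölder exponent $\nu\in(0,1/2]$.

**Assumption 4.3 (Weak doubling).** There is $b\in[0,\nu/2)$ such that, for every $K\ge1$,
$$\mu_\theta(B(x,K\varepsilon))\le C_K\,\varepsilon^{-b}\,\mu_\theta(B(x,\varepsilon))\qquad\text{for all }\theta,\ x,\ 0<\varepsilon\le1.$$

We put $\kappa=\nu-2b>0$. The condition allows singular measures, and it is automatic in two broad cases.

**Proposition 4.4 (Generality of Assumption 4.3).** *Suppose Assumptions 4.1 and 4.2 hold.*

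*(a) If $d=2$, Assumption 4.3 holds with $b=0$.*

*(b) In any dimension, each smooth Lebesgue-preserving Anosov diffeomorphism has a $C^1$ neighborhood $\mathcal U$ such that Assumption 4.3 holds, for a suitable $\nu$, whenever all $f_\theta$ lie in $\mathcal U$.*

We make no assumption on exploration, on the regularity of the critic's fixed point, or on approximation error.

### 4.2 Finite-Time Analysis

Let $\omega^*(\theta)$ be the fixed point of Line 7 averaged over $s_t\sim\mu_\theta$, with $\eta_t=J(\theta)$. By Lemma C.4 it exists and is unique up to adding the same constant to all local polynomials.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, there is $\ell$ such that for every $q\ge1$ there is $C$ with*
$$\big\|\mathcal G\big(\theta,\widehat V(\omega^*(\theta);\cdot)\big)-\nabla J(\theta)\big\|^2\le CN^{\ell-\kappa q}\qquad\text{for all }\theta\text{ and }N\ge10.$$

**Theorem 4.6.** *Under Assumptions 4.1–4.3, there is $\ell$ such that for every $q\ge1$ there is $C$ with the following property. Run Algorithm 1 with*
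$$\beta=\frac1{\sqrt T},\qquad\alpha=\frac c{\sqrt T},\qquad 0<c\le\frac1{CN^\ell},\qquad\tau\ge C\log\frac T\sigma,\qquad T\ge CN^\ell.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla J(\theta_t)\|^2+(\eta_t-J(\theta_t))^2\Big]\le C\,\frac{N^\ell+1/c}{\sqrt T}+CN^{\ell-\kappa q}.$$

For a fixed critic, the ratio $c$ does not depend on $T$. Letting the critic grow slowly removes the second term.

**Corollary 4.7.** *Suppose Assumptions 4.1–4.3 hold, and take $\ell\ge3d$ in Theorem 4.6. For $\varepsilon\in(0,1/2)$, choose*
$$q\ge\frac{\ell}{2\kappa\varepsilon},\qquad N=\lceil T^{\varepsilon/\ell}\rceil,\qquad c=\frac1{CN^\ell},\qquad\tau=\Big\lceil C\log\frac T\sigma\Big\rceil.$$
*For large $T$, the bound is $\mathcal O(T^{-1/2+\varepsilon})$. The critic has $\mathcal O(T^\varepsilon)$ parameters, and the algorithm uses $\mathcal O(T\log(T/\sigma))$ transitions.*

The corollary follows because $N^\ell=\mathcal O(T^\varepsilon)$ and $N^{\kappa q}\ge\sqrt T$.

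Fine resolution alone does not explain Theorem 4.5. To show this, consider the locally constant critic with a Gaussian window at every point of the torus:
$$V(x)=\mathbb E\,\omega(x+h\xi),\qquad \xi\sim\mathcal N(0,I).$$
Write $D_\mu$ for the almost-everywhere limit of $\log\mu(B(x,\varepsilon))/\log\varepsilon$ as $\varepsilon\to0$. For an SRB measure of an Anosov diffeomorphism, this limit exists and is constant (Young, 1982; Barreira et al., 1999).

**Theorem 4.8.** *Let $f$ be a smooth Anosov diffeomorphism of $\mathbb T^d$ with SRB measure $\mu$. There is a smooth function $g$ with the following property. Take $f_\theta=f+\theta\,(\nabla g)\circ f$ for $\theta$ near $0$, and take the reward $r=g-g\circ f$, whose value function at $\theta=0$ is $g$. Then the TD fixed point $V_h$ of the Gaussian locally constant critic, with a suitable additive constant, satisfies*
$$\lim_{h\to0}\|V_h-g\|_{L^2(\mu)}=0,\qquad\limsup_{h\to0}\big|\mathcal G(0,V_h)-J'(0)\big|\ge\frac{d-D_\mu}{4d}.$$

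## 5 An Example

Consider a kicked inverted oscillator with position $x$, velocity $v$ and force $a$:
$$v'=v+x+a,\qquad x'=x+v'\pmod 1.$$
For $a=0$ this is Arnold's cat map. Let the policy be a tanh network whose inputs are the sines and cosines of $2\pi x$ and $2\pi v$, whose weights are $\sin\theta_i$, and whose output has a sufficiently small gain. The Anosov property is $C^1$-open, so Proposition 4.4(a) gives all our assumptions for every smooth reward.

The Jacobian determinant is $1+\partial_v\pi_\theta$. If $\partial_v\pi_\theta\ne0$ at the fixed point, then $\mu_\theta$ is singular and has dimension below $2$ (Bowen, 1975; Young, 1982). The only information about the dynamics that Line 8 needs is $\partial_aF=(1,1)^\top$.

## 6 Conclusion and Discussion

On the hyperbolic systems studied here, on-policy TD learning gives accurate policy gradients without a value function, and AC converges at nearly the rate known for noisy MDPs.

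The result has clear limits. It does not cover every strongly dissipative system in dimension three or more. It also does not cover systems that are not uniformly hyperbolic, such as the pendulum. The critic is linear in its parameters, and the actor is updated once per rollout. The exponent $\ell$ grows with $d$, and we have not found the smallest degree that makes the bias vanish. Whether a neural critic has the same property remains open.

## References

Anonymous (n.d.). Provable convergence of single-timescale neural actor-critic in continuous spaces. Manuscript under double-blind review.

L. Barreira, Y. Pesin, J. Schmeling (1999). Dimension and product structure of hyperbolic measures. *Annals of Mathematics*.

R. Bowen (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

N. Chandramoorthy, Q. Wang (2022). Efficient computation of linear response of chaotic attractors with one-dimensional unstable manifolds. *SIAM J. Applied Dynamical Systems*.

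T. Chen, Y. Sun, W. Yin (2021). Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*.

X. Chen, L. Zhao (2024). Finite-time analysis of single-timescale actor-critic. *NeurIPS 36*.

H. Crimmins, G. Froyland (2020). Fourier approximation of the statistical properties of Anosov maps on tori. *Nonlinearity*.

S. Ganesh, V. Aggarwal (2025). Regret analysis of average-reward unichain MDPs via an actor-critic approach. arXiv:2505.19986.

S. Gouëzel, C. Liverani (2006). Banach spaces adapted to Anosov systems. *Ergodic Theory and Dynamical Systems*.

I. Hamza, Z. Chen (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

N. Heess et al. (2015). Learning continuous control policies by stochastic value gradients. *NeurIPS*.

S. Hurder, A. Katok (1990). Differentiability, rigidity and Godbillon–Vey classes for Anosov flows. *Publ. Math. IHÉS*.

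A. Katok, B. Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

A. Livšic (1972). Cohomology of dynamical systems. *Math. USSR Izvestija*.

R. de la Llave, J. Marco, R. Moriyón (1986). Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation. *Annals of Mathematics*.

L. Metz, C. D. Freeman, S. Schoenholz, T. Kachman (2021). Gradients are not all you need. arXiv:2111.05803.

A. Naskar, V. Aggarwal (2026). Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390.

A. Ni, Y. Tong (2023). Recursive divergence formulas for perturbing unstable transfer operators and physical measures. *J. Statistical Physics*.

A. Olshevsky, B. Gharesifard (2023). A small gain analysis of single timescale actor critic. *SIAM J. Control and Optimization*.

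P. Parmas, C. Rasmussen, J. Peters, K. Doya (2018). PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*.

Y. Pesin (1997). *Dimension Theory in Dynamical Systems*. University of Chicago Press.

J. Rudd-Jones, M. Musolesi, M. Pérez-Ortiz (2026). On distributional reinforcement learning in chaotic dynamical systems. arXiv:2605.30160.

D. Ruelle (1997). Differentiation of SRB states. *Comm. Math. Phys.* Correction and complements, 2003.

S. Schaal, C. Atkeson (1998). Constructive incremental learning from only local information. *Neural Computation*.

D. Silver et al. (2014). Deterministic policy gradient algorithms. *ICML*.

S. Singh, T. Jaakkola, M. Jordan (1995). Reinforcement learning with soft state aggregation. *NeurIPS 7*.

H. Tian, A. Olshevsky, I. Paschalidis (2024). Convergence of actor-critic with multi-layer neural networks. *NeurIPS 36*.

T. Wang, S. Herbert, S. Gao (2023). Fractal landscapes in policy optimization. *NeurIPS*.

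C. Wormell (2025). Orthogonal polynomial approximation and extended dynamic mode decomposition in chaos. *SIAM J. Numerical Analysis*.

Y. Wu, S. Verdú (2011). MMSE dimension. *IEEE Trans. Information Theory*.

L.-S. Young (1982). Dimension, entropy and Lyapunov exponents. *Ergodic Theory and Dynamical Systems*.

# Appendix

## A Related Work

**AC methods.** Recent analyses weaken ergodicity to unichain or irreducibility conditions (Ganesh & Aggarwal, 2025; Hamza & Chen, 2026), or improve the rates of neural critics (Naskar & Aggarwal, 2026). They concern finite state spaces, where value functions exist. Our Step 4 follows the coupled-error argument of Chen et al. (2021), Olshevsky & Gharesifard (2023), Chen & Zhao (2024) and Anonymous (n.d.). Our critic combines soft aggregation (Singh et al., 1995) with blended local regression (Schaal & Atkeson, 1998).

**Linear response.** Chandramoorthy & Wang (2022) and Ni & Tong (2023) evaluate (2) using state derivatives along an orbit and an explicitly computed unstable subspace. Their methods need more model information than ours and are designed for high state dimension. Crimmins & Froyland (2020) approximate Anosov transfer operators in a Fourier basis.

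The closest analysis we know of a data-weighted projection is Wormell (2025). It treats extended dynamic mode decomposition for expanding circle maps with smooth sampling densities. Our projection is weighted by the SRB measure, which may be singular.

**Techniques.** Passing from smoothness along leaves to Fourier decay is a classical idea (de la Llave et al., 1986; Hurder & Katok, 1990). The use of an adjoint equation is standard in Galerkin error analysis. The link between Gaussian denoising and dimension used for Theorem 4.8 is studied by Wu & Verdú (2011). The new estimate is Lemma F.1, which shows that regression against the SRB measure nearly commutes with differentiation along unstable leaves.

## B Additional Notations

We omit $\theta$ when it is fixed, and write $\langle u,v\rangle=\mu(uv)$ with norm $\|\cdot\|_\mu$. Define
$$\Phi(s)=(\chi_z(s)\mathbf m_z(s))_{z},\qquad \mathbf D(s)=\operatorname{diag}\big(\chi_z(s)\mathbf m_z(s)\mathbf m_z(s)^\top\big)_z,$$
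$$\mathbf G=\mu(\mathbf D),\qquad\mathbf A=\mathbf G-\mu\big(\Phi\,(\Phi\circ f)^\top\big).$$
Then $\widehat V(\omega;\cdot)=\omega^\top\Phi$ and $\|\Phi\|_{C^k}\le CN^k$. The fixed-point equation is
$$\mathbf A\omega^*=\mu((r-J)\Phi).\tag{4}$$

Let $\mathbf 1$ be the parameter whose local polynomials all equal $1$. We have $\Phi^\top\mathbf 1=1$ and $\mathbf D\mathbf 1=\Phi$. Hence $\mathbf A\mathbf 1=\mathbf A^\top\mathbf 1=0$, and the right side of (4) is orthogonal to $\mathbf 1$.

Put $\varphi=\chi\mathbf m$ and, for $x,z\in\mathbb T^d$,
$$\Gamma(z)=\int(\chi\mathbf m\mathbf m^\top)\Big(\frac{y-z}h\Big)\mu(dy),\qquad M(x)=\mu(B(x,4h)).$$
The regression operator $\Pi u(x)=\int\Pi(x,y)u(y)\,\mu(dy)$ has the symmetric kernel
$$\Pi(x,y)=\Phi(x)^\top\mathbf G^{-1}\Phi(y)=h^{2d}\sum_{z\in\mathcal Z}\varphi\Big(\frac{x-z}h\Big)^\top\Gamma(z)^{-1}\varphi\Big(\frac{y-z}h\Big).\tag{5}$$
Thus $\Pi u=\sum_z\chi_zP_z[u]$, where $P_z[u]$ is the least-squares polynomial fit to $u$ in $L^2(\chi_z\mu)$.

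## C Preliminary Lemmas

The first lemma collects the published facts that we use. Their constants are locally uniform in the diffeomorphism, and hence uniform in $\theta$.

**Lemma C.1 (Known facts).** *Under Assumptions 4.1 and 4.2, there are $\rho,\lambda\in(0,1)$ and an integer $k_0$ such that the following hold.*

*(a) (Mixing; Gouëzel & Liverani, 2006.) For $\mathfrak m\in\{\mu,\mathrm{Leb}\}$,*
$$\big|\mathfrak m(v\cdot u\circ f^n)-\mathfrak m(v)\mu(u)\big|\le C\rho^n\|u\|_{C^{k_0}}\|v\|_{C^{k_0}}.$$

*(b) (Response; Ruelle, 1997; Gouëzel & Liverani, 2006.) The map $\theta\mapsto\mu_\theta$ is $C^2$ into the dual of $C^{k_0}$, formula (2) holds, and for every smooth vector field $X$,*
$$\big|\mu\big(X\cdot\nabla(u\circ f^n)\big)\big|\le C\rho^n\|X\|_{C^{k_0}}\|u\|_{C^{k_0}}.$$

*(c) (Leaves; de la Llave et al., 1986; Katok & Hasselblatt, 1995; Ruelle, 1997.) In a suitable smooth metric, $\|df^{-1}|_{E^u}\|\le\lambda$ and $\|df|_{E^s}\|\le\lambda$. Both distributions are Hölder and are tangent to foliations with uniformly $C^\infty$ leaves. The conditional densities of $\mu$ on local unstable leaves, and of Leb on local stable leaves, are positive. Their logarithms have uniformly bounded leafwise derivatives of each positive order.*

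*(d) (Dynamical balls; Bowen, 1975; Katok & Hasselblatt, 1995.) Let $B_{k,n}(x,\epsilon_0)$ be the set of $y$ with $|f^ix-f^iy|\le\epsilon_0$ for $-k\le i\le n$. For each small fixed $\epsilon_0$,*
$$\mu(B_{0,n}(x,\epsilon_0))\asymp\mathrm{Leb}(B_{0,n}(x,\epsilon_0))\asymp\big|\det df^n|_{E^u(x)}\big|^{-1},\qquad\operatorname{diam}B_{n,n}(x,\epsilon_0)\le C\lambda^n.$$

*The rate $\lambda$ and the Hölder exponent $\nu$ can be kept fixed for the smooth maps in a $C^1$ neighborhood of $f$.*

Take a smooth global frame that is orthonormal for the metric in (c). Project it orthogonally onto $E^u$ and $E^s$ to obtain vector fields $Y_1,\dots,Y_d$ and $S_1,\dots,S_d$. For a word $I=(i_1,\dots,i_j)$, write $Y_I=Y_{i_1}\cdots Y_{i_j}$, and define $S_I$ in the same way. Set
$$|u|_j=\Big(\sum_{|I|=j}\|Y_Iu\|_\mu^2\Big)^{1/2},\qquad|u|_{j,s}=\sup_x\Big(\sum_{|I|=j}|S_Iu(x)|^2\Big)^{1/2}.$$

Call a bounded measurable function *leaf-smooth* if each of its derivatives $Y_I$ exists and is bounded. By (c), the components of the $Y_i$ are leaf-smooth. Integration by parts on local leaves gives, for leaf-smooth $u$,
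$$\mu(Y_iu)=-\mu(\mathsf d_i\,u).\tag{6}$$
Here $\mathsf d_i$ is the leafwise divergence of $Y_i$ plus the derivative along $Y_i$ of the logarithm of the conditional density. It is leaf-smooth. The same statements hold for the $S_i$ with Leb in place of $\mu$.

**Lemma C.2 (Mass of balls).** *Let $\delta=\sup_{\theta,x}\big|\log|\det df_\theta(x)|\big|$ and $b_0=\delta/\log(1/\lambda)$. Under Assumptions 4.1 and 4.2,*
$$C^{-1}\varepsilon^{d+b_0}\le\mu(B(x,\varepsilon))\le C\varepsilon^{d-b_0}\qquad(0<\varepsilon\le1).$$

**Lemma C.3 (Local regression).** *Under Assumptions 4.1–4.3:*

*(a) $\Gamma(z)\succeq C^{-1}h^bM(x)I$ whenever $|z-x|\le h$.*

*(b) $\|\Pi u\|_\mu\le\|u\|_\mu$.*

*(c) $\|\Pi v-v\|_{C^1}\le Ch^{q-1}\|v\|_{C^{q+1}}$.*

**Lemma C.4 (Chaos provides exploration).** *Under Assumptions 4.1–4.3, $\omega^\top\mathbf A\omega\ge C^{-1}N^{-\ell}\|\omega\|^2$ for all $\omega\perp\mathbf 1$.*

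Lemma C.4 takes the place of the exploration condition assumed by Anonymous (n.d., Assumption 4.5). From now on we normalize $\omega^*\perp\mathbf 1$.

## D Proof of Propositions

**Proof of Proposition 4.4.** For (b), Lemma C.2 gives weak doubling with $b=2b_0$. On a small $C^1$ neighborhood of a Lebesgue-preserving map, $\lambda$ and $\nu$ stay fixed while $\delta$ is as small as we wish. Hence $b<\nu/2$.

Part (a) is a known property of Gibbs measures on surfaces (see Pesin, 1997), and we recall the argument. Let $n(\varepsilon)$ and $k(\varepsilon)$ be the least nonnegative integers with
$$\|df^{n}|_{E^u(x)}\|\ge1/\varepsilon,\qquad\|df^{-k}|_{E^s(x)}\|\ge1/\varepsilon.$$
For $y$ near $x$, let $y^u$ be the intersection of the local unstable leaf of $x$ with the local stable leaf of $y$. Define $y^s$ with the two foliations exchanged. Transversality gives $|x-y|\asymp|x-y^u|+|x-y^s|$.

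The forward orbits of $y$ and $y^u$ stay within $C|x-y|$ of each other. Since the leaves are one-dimensional, bounded distortion gives
$$|f^ix-f^iy^u|\asymp\|df^i|_{E^u(x)}\|\,|x-y^u|$$
for as long as either side remains small. The same holds for $y^s$ in backward time. Therefore
$$B(x,\varepsilon/C)\subset B_{k(\varepsilon),n(\varepsilon)}(x,\epsilon_0)\subset B(x,C\varepsilon).$$
Multiplying $\varepsilon$ by a fixed factor changes $k$ and $n$ by bounded amounts. By Lemma C.1(d) and invariance, this changes the measure of the middle set by a bounded factor. This proves doubling for small $\varepsilon$. Lemma C.2 covers the remaining radii. ∎

## E Proof Sketch

If $\mu_\theta$ had a positive density that was smooth in $(\theta,s)$, the gradient bias would be the inner product of the Bellman residual with a smooth function. The TD equation would then make it small. For a singular SRB measure, $\partial_\theta\mu_\theta$ is in general only a distribution, so this argument fails.

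**Step 1.** An adjoint TD equation expresses the bias as $\sum_nR(r\circ f^n)$, where the functional $R$ nearly vanishes on slowly varying functions.

**Step 2.** The adjoint solution may oscillate at frequency $N$ across unstable leaves. Along them, it oscillates only at frequency $N^{1-\kappa}$.

**Step 3.** The functions $r\circ f^n$ are uniformly smooth along stable leaves. The two foliations are transverse, so $R$ and $r\circ f^n$ share almost no high frequencies. Polynomial reproduction handles the low frequencies.

**Step 4.** All constants in the stochastic iteration are bounded by a power of $N$ that does not depend on $q$. A coupled-error argument completes the proof.

## F Proof of Main Theorems

### F.1 Step 1: The adjoint equation

Fix $\theta$ and one of its coordinates, and let $\partial$ denote the derivative in that coordinate. Put
$$X=(\partial f_\theta)\circ f^{-1},\qquad\zeta(v)=\mu(X\cdot\nabla v).$$
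By (1), (2) and invariance, the corresponding coordinate of the bias is
$$\mathcal B=\zeta(\omega^{*\top}\Phi)-\sum_{n\ge0}\zeta(r\circ f^n).$$

Since $\zeta(1)=0$, the vector $\zeta(\Phi)$ is orthogonal to $\mathbf 1$. By Lemma C.4 we can solve $\mathbf A^\top\upsilon=\zeta(\Phi)$. Set $\phi=\upsilon^\top\Phi$, adding a multiple of $\mathbf 1$ to $\upsilon$ so that $\mu(\phi)=0$. Then
$$\|\phi\|_{C^{k_0}}\le CN^\ell,\qquad\zeta(\omega^{*\top}\Phi)=\upsilon^\top\mathbf A\omega^*=\langle\phi,r\rangle.\tag{7}$$

Define $\mathcal M(v)=\zeta(v)+\langle\phi\circ f^{-1},v\rangle$. The adjoint equation reads $\mathbf G\upsilon=\mathcal M(\Phi)$. By (5), this gives $\langle\phi,v\rangle=\mathcal M(\Pi v)$ and
$$\phi=\phi_0+\Pi(\phi\circ f^{-1}),\qquad\phi_0(x)=\int X(y)\cdot\nabla_y\Pi(x,y)\,\mu(dy).\tag{8}$$
Now set
$$R(v)=\langle\phi-\phi\circ f^{-1},v\rangle-\zeta(v)=\mathcal M(\Pi v-v).\tag{9}$$
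We have $\langle\phi\circ f^{-1},v\rangle=\langle\phi,v\circ f\rangle$, and $\langle\phi,r\circ f^n\rangle\to0$ by mixing. Summing the first expression in (9) over $v=r\circ f^n$ therefore gives
$$\mathcal B=\sum_{n\ge0}R(r\circ f^n).\tag{10}$$
Apply Lemma C.1(a,b) to the first expression in (9), and Lemma C.3(c) to the second. This yields
$$|R(r\circ f^n)|\le CN^\ell\rho^n,\qquad|R(v)|\le CN^{\ell-q}\|v\|_{C^{q+1}}.\tag{11}$$

### F.2 Step 2: Regularity along unstable leaves

Put $\Lambda=N^{1-\kappa}$.

**Lemma F.1.** *For every $j\ge1$ and smooth $u$,*
$$|\Pi u|_j\le|u|_j+C\sum_{i<j}\Lambda^{j-i}|u|_i,\qquad|\phi_0|_j\le CN\Lambda^j.$$

**Lemma F.2.** *For every $j\ge1$ and smooth $u$,*
$$|u\circ f^{-1}|_j\le\lambda^j|u|_j+C\sum_{i<j}|u|_i,\qquad\sup_{n\ge0}|r\circ f^n|_{j,s}\le C.$$

Apply both lemmas to (8). For $j\ge1$,
$$|\phi|_j\le CN\Lambda^j+\lambda^j|\phi|_j+C\sum_{i<j}\Lambda^{j-i}|\phi|_i.$$
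Every term is finite because $\phi$ is smooth. Since $\lambda<1$, we can move the second term to the left. Induction on $j$, starting from (7), gives
$$|\phi|_j+|\phi\circ f^{-1}|_j\le CN^\ell\Lambda^j\qquad(j\ge0).\tag{12}$$
The exponent $\ell$ does not change during this induction.

### F.3 Step 3: Gradient bias analysis

Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ for $\xi\in\mathbb Z^d$.

**Lemma F.3.** *There is a finite cover of $\mathbb T^d$ by open balls with the following property. For each ball $U$ and each $\xi\ne0$, at least one of the following holds for all $j$ and all smooth $u$ compactly supported in $U$:*
$$\text{(U)}\quad|\mu(ue_\xi)|\le C|\xi|^{-j}\sum_{i\le j}|u|_i,\qquad\qquad\text{(S)}\quad|\widehat u(\xi)|\le C|\xi|^{-j}\sum_{i\le j}|u|_{i,s}.$$

**Proof of Theorem 4.5.** Choose smooth functions $\psi$, one supported in each ball, with $\sum\psi^2=1$. Let $v=r\circ f^n$. The Fourier series of $\psi v$ converges in $C^1$, and $R$ is continuous on $C^1$. Hence
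$$R(v)=\sum_\psi\sum_{\xi\in\mathbb Z^d}\widehat{\psi v}(\xi)\,R(\psi e_\xi).\tag{13}$$
For all $\xi$ and $n$, we have $|\widehat{\psi v}(\xi)|\le C$ and $|R(\psi e_\xi)|\le CN^\ell(1+|\xi|)$. Split the sum at $\Lambda'=N^{1-\kappa/2}$.

*Low frequencies.* By (11), the terms with $|\xi|\le\Lambda'$ contribute at most
$$C(\Lambda')^{d}\,N^{\ell-q}(\Lambda')^{q+1}\le CN^{\ell+d+1-\kappa q/2}.$$

*High frequencies.* By (9), $R(\psi e_\xi)=\mu(ue_\xi)$ with
$$u=(\phi-\phi\circ f^{-1})\psi-X\cdot\nabla\psi-2\pi i(\xi\cdot X)\psi.$$
If (U) holds, (12) gives $|R(\psi e_\xi)|\le CN^\ell|\xi|(\Lambda/|\xi|)^j$. If (S) holds, Lemma F.2 gives $|\widehat{\psi v}(\xi)|\le C|\xi|^{-j}$ uniformly in $n$. In both cases, the term in (13) is at most $CN^\ell|\xi|(\Lambda/|\xi|)^j$.

Take $j=q+d+2$. Since $\Lambda/\Lambda'=N^{-\kappa/2}$, the terms with $|\xi|>\Lambda'$ contribute at most
$$CN^\ell(\Lambda')^{d+1}(\Lambda/\Lambda')^j\le CN^{\ell+d+1-\kappa q/2}.$$

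Combining both ranges with (11), and enlarging $\ell$, we obtain
$$|R(r\circ f^n)|\le CN^\ell\min\{N^{-\kappa q/2},\rho^n\}.$$
By (10), $|\mathcal B|\le CN^{\ell-\kappa q/2}\log N$. Squaring and summing over the coordinates of $\theta$ proves the theorem. ∎

### F.4 Step 4: Interconnected iteration analysis

**Proof of Theorem 4.6.** Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. The increments in Lines 6–8 are unchanged when a multiple of $\mathbf 1$ is added to $\omega_t$, so it suffices to track $Q\omega_t$.

Let $\lambda_N=C^{-1}N^{-\ell}\le1$ be the constant in Lemma C.4, and put $W=\max\{1,\sup\|\Phi\|\}/\sqrt{\lambda_N}$. Define
$$\mathbf x_t=(W\eta_t,Q\omega_t),\qquad\mathbf x^*(\theta)=(WJ(\theta),\omega^*(\theta)),\qquad\mathbf e_t=\mathbf x_t-\mathbf x^*(\theta_t).$$
Write the updates as $\mathbf x_{t+1}=\mathbf x_t+\beta\mathbf v_t$ and $\theta_{t+1}=\theta_t+\alpha\mathbf u_t$. Both directions are affine in $\mathbf x_t$.

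*Mean directions.* Write $\mathbf e_t=(Wy,\mathbf w)$. If $s_t$ had law $\mu_{\theta_t}$, the mean of $\mathbf v_t$ would be $(-Wy,\,-yQ\mu(\Phi)-\mathbf A\mathbf w)$. Its inner product with $\mathbf e_t$ is at most
$$-W^2y^2+\sqrt{\lambda_N}\,|Wy|\,\|\mathbf w\|-\lambda_N\|\mathbf w\|^2\le-\tfrac12\lambda_N\|\mathbf e_t\|^2.$$
The mean of $\mathbf u_t$ would be $\mathcal G(\theta_t,\widehat V(\omega_t;\cdot))$.

Let $\mathbb E_t$ denote expectation given the history before Line 3. After that line, the state has a density with $C^{k_0}$ norm at most $C\sigma^{-d-k_0}$. By Lemma C.1(a) and the choice of $\tau$, the actual conditional means differ from these two by at most $CN^\ell T^{-2}(1+\|\mathbf e_t\|)$.

By Lemma C.1(b), the matrix and the right side in (4) have two $\theta$-derivatives bounded by $CN^\ell$. By Lemma C.4, so does $\mathbf x^*$.

Let $\epsilon$ be $1/T$ plus the supremum over $\theta$ of the norm of the bias in Theorem 4.5. The preceding estimates give a number $L=CN^\ell\ge1$ that bounds $\mathbf x^*$, its first two derivatives and $\nabla^2J$, and that satisfies, for $\sqrt T\ge64L^3$,
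$$\begin{aligned}
\|\mathbf u_t\|,\ \|\mathbf v_t\|&\le L(1+\|\mathbf e_t\|),\\
\mathbf e_t^\top\mathbb E_t\mathbf v_t&\le-\|\mathbf e_t\|^2/L+1/T,\\
\|\mathbb E_t\mathbf u_t-\nabla J(\theta_t)\|&\le\epsilon+L\|\mathbf e_t\|.
\end{aligned}\tag{14}$$
Assume $c\le1/(64L^3)$. Put $g_t=\|\nabla J(\theta_t)\|$, and let $G_T$ and $E_T$ be the averages of $\mathbb Eg_t^2$ and $\mathbb E\|\mathbf e_t\|^2$ over $t<T$.

*Critic error.* Taylor's formula gives $\mathbf x^*(\theta_{t+1})-\mathbf x^*(\theta_t)=\alpha\,\partial_\theta\mathbf x^*(\theta_t)\mathbf u_t+\varrho_t$, where
$$\|\varrho_t\|\le\min\{L\alpha^2\|\mathbf u_t\|^2,\ 2L\alpha\|\mathbf u_t\|\}.$$
Use the first bound when $\|\mathbf e_t\|\le1$ and the second otherwise. This gives $\|\mathbf e_t\|\|\varrho_t\|\le4L^3\alpha^2+4L^2\alpha\|\mathbf e_t\|^2$. Also $\|\mathbf e_{t+1}-\mathbf e_t\|\le2\beta L(1+\|\mathbf e_t\|)$. Expanding the square and using (14),
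$$\begin{aligned}
\mathbb E_t\|\mathbf e_{t+1}\|^2
&\le\Big(1-\frac{2\beta}L+10\alpha L^2+8\beta^2L^2\Big)\|\mathbf e_t\|^2+2\alpha L\|\mathbf e_t\|(g_t+\epsilon)+11\beta^2L^2\\
&\le\Big(1-\frac\beta L\Big)\|\mathbf e_t\|^2+\frac{4\alpha^2L^3}\beta(g_t^2+\epsilon^2)+11\beta^2L^2.
\end{aligned}$$
Since $\|\mathbf e_0\|\le L$, summing over $t$ gives
$$L^2E_T\le\frac{12L^5}{\sqrt T}+\frac{G_T+\epsilon^2}{1024}.\tag{15}$$

*Policy gradient norm.* Smoothness of $J$ and (14) give
$$\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\alpha\big(\tfrac12g_t^2-\epsilon^2-L^2\|\mathbf e_t\|^2\big)-\alpha^2L^3(1+\|\mathbf e_t\|^2).$$
Since $J$ is bounded, summing over $t$ gives
$$G_T\le\frac C{c\sqrt T}+2\epsilon^2+3L^2E_T.\tag{16}$$
Together, (15) and (16) imply $G_T+E_T\le C(L^5+1/c)/\sqrt T+C\epsilon^2$. Finally, $(\eta_t-J(\theta_t))^2\le\|\mathbf e_t\|^2$, and Theorem 4.5 bounds $\epsilon$. ∎

### F.5 Locally constant critics

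**Proof of Theorem 4.8.** Let $x\sim\mu$, and let $\xi_0,\xi_1$ be independent standard Gaussian vectors. Put $x_0=x+h\xi_0$ and $x_1=f(x)+h\xi_1$. Both points have the same smooth positive density $\mu_h$. In this proof, norms and inner products without a subscript are those of $L^2(\mu_h)$. Define
$$\mathsf Pu(x_0)=\mathbb E[u(x_1)\mid x_0],\qquad\mathsf s_h(x_0)=-\mathbb E[\xi_0\mid x_0]=h\nabla\log\mu_h(x_0).$$

Fix a smooth $g$. At $\theta=0$ we have $J=0$ and $X=\nabla g$. The series (2) telescopes to $J'(0)=\zeta(g)$. The TD fixed-point equation is
$$\omega(x_0)=\mathbb E[r(x)+\omega(x_1)\mid x_0].$$
Since $\mathsf P$ has a continuous positive kernel, this equation has a solution, unique up to a constant. Choose the constant so that $e=\omega-g$ has mean zero. Taylor expansion gives, in $L^2(\mu_h)$,
$$(I-\mathsf P)e=\mathbb E[g(x)-g(x_0)+g(x_1)-g(fx)\mid x_0]=h\,\nabla g\cdot\mathsf s_h+\mathcal O(h^2).\tag{17}$$

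*The value error vanishes.* Let $\bar e(x)=\mathbb E[e(x_0)\mid x]$ and $\mathcal E=\langle(I-\mathsf P)e,e\rangle$. Then
$$\mathcal E=\big(\|e\|^2-\|\bar e\|_\mu^2\big)+\tfrac12\|\bar e-\bar e\circ f\|_\mu^2.$$
The first term is nonnegative, and $\|\bar e-\bar e\circ f^n\|_\mu\le n\|\bar e-\bar e\circ f\|_\mu$. Hence $n^2\mathcal E\ge\|e\|^2-\mu(\bar e\cdot\bar e\circ f^n)$.

Lemma C.2 gives $\mu_h\ge C^{-1}h^\ell$, so $\|\bar e\|_{C^{k_0}}\le Ch^{-\ell}\|e\|$. Mixing with $n=\mathcal O(\log(1/h))$ now gives $\|e\|^2\le C\log^2(1/h)\,\mathcal E$. Since $\|\mathsf s_h\|^2\le d$, (17) gives $\mathcal E\le Ch\|e\|$. Therefore $\|e\|\le Ch\log^2(1/h)$. As $V_h=g+\bar e+\mathcal O(h^2)$ in $C^1$, the first claim follows.

*The gradient error.* Gaussian integration by parts and (17) give
$$\begin{aligned}
\mathcal G(0,V_h)-J'(0)&=h^{-1}\mathbb E\big[(\nabla g(x)\cdot\xi_0)\,e(x_0)\big]+\mathcal O(h^2)\\
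&=-h^{-1}\langle\nabla g\cdot\mathsf s_h,e\rangle+\mathcal O(\|e\|+h^2)\\
&=-h^{-2}\mathcal E+o(1).
\end{aligned}$$
Moreover, $\mathcal E=\frac12\mathbb E(e(x_1)-e(x_0))^2\ge\frac12\|(I-\mathsf P)e\|^2$. By (17), the absolute bias is at least $\frac12\|\nabla g\cdot\mathsf s_h\|^2-o(1)$.

*The role of dimension.* Let $H(h)=\int\mu_h\log\mu_h$. The heat equation gives $H'(h)=-\|\mathsf s_h\|^2/h$. We also have
$$\mu_h(x_0)\ge C^{-1}h^{-d}\exp(-\|\xi_0\|_2^2)\,\mu(B(x,h)).$$
By Lemma C.2 and dominated convergence, $\liminf_{h\to0}H(h)/\log(1/h)\ge d-D_\mu$. Consequently, $\limsup_{h\to0}\|\mathsf s_h\|^2\ge d-D_\mu$.

Let $g$ range over the $2d$ functions $\sin(2\pi s_i)/(2\pi)$ and $\cos(2\pi s_i)/(2\pi)$. Then $\sum_g\|\nabla g\cdot\mathsf s_h\|^2=\|\mathsf s_h\|^2$, so one of these functions gives the stated bound. ∎

## G Proof of Preliminary Lemmas

**Proof of Lemma C.2.** Choose $n\le\log(1/\varepsilon)/\log(1/\lambda)+C$ so that every set $B_{n,n}(y,\epsilon_0)$ has diameter at most $\varepsilon/2$. We have $B_{n,n}(y,\cdot)=f^nB_{0,2n}(f^{-n}y,\cdot)$. The map $f^n$ preserves $\mu$ and changes volume by a factor in $[e^{-n\delta},e^{n\delta}]$. By Lemma C.1(d), for $\epsilon',\epsilon''\in\{\epsilon_0/2,\epsilon_0\}$,
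$$C^{-1}\varepsilon^{b_0}\le\frac{\mu(B_{n,n}(y,\epsilon'))}{\mathrm{Leb}(B_{n,n}(y,\epsilon''))}\le C\varepsilon^{-b_0}.$$
Take a maximal $\epsilon_0$-separated subset of $B(x,\varepsilon/2)$ for the metric $\max_{|i|\le n}|f^iy-f^iy'|$. Its dynamical balls of radius $\epsilon_0$ cover $B(x,\varepsilon/2)$. Those of radius $\epsilon_0/2$ are disjoint and lie in $B(x,\varepsilon)$. Summing over the subset gives
$$\mu(B(x,\varepsilon))\ge C^{-1}\varepsilon^{d+b_0},\qquad\mu(B(x,\varepsilon/2))\le C\varepsilon^{d-b_0}.\qquad∎$$

**Proof of Lemma C.3.** (a) For a unit vector $\mathbf w$, the function $\chi\cdot(\mathbf w^\top\mathbf m)^2$ is not identically zero. By compactness of the unit sphere and a uniform Lipschitz bound, it exceeds $C^{-1}$ on some ball of radius $C^{-1}$. Hence
$$\mathbf w^\top\Gamma(z)\mathbf w\ge C^{-1}\mu(B(y,h/C))$$
for some $y$ with $|y-z|\le h$. Since $B(x,4h)\subset B(y,6h)$, Assumption 4.3 gives the claim.

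(b) Jensen's inequality and the least-squares property give
$$\|\Pi u\|_\mu^2\le\sum_z\mu(\chi_zP_z[u]^2)\le\sum_z\mu(\chi_zu^2)=\|u\|_\mu^2.$$

(c) Let $P$ be the Taylor polynomial of $v$ of degree $q$ at $x$. Each local fit reproduces $P$, and $\sum_z\chi_z=1$. Thus, for $i=0,1$,
$$\nabla^i(\Pi v-v)(x)=\int\nabla_x^i\Pi(x,y)\,(v-P)(y)\,\mu(dy).$$
The kernel vanishes unless $|x-y|\le2h$. By (a), it is bounded by $Ch^{-i-b}/M(x)$. On its support, $|v-P|\le Ch^{q+1}\|v\|_{C^{q+1}}$. The claim follows because $b<1$. ∎

**Proof of Lemma C.4.** Add a multiple of $\mathbf 1$ to $\omega$ so that $V=\omega^\top\Phi$ has mean zero. This leaves the quadratic form unchanged and does not decrease $\|\omega\|$. By invariance,
$$\omega^\top\mathbf A\omega=\big(\omega^\top\mathbf G\omega-\|V\|_\mu^2\big)+\tfrac12\|V-V\circ f\|_\mu^2.$$
The first term is nonnegative by Jensen's inequality. Since $\|V-V\circ f^n\|_\mu\le n\|V-V\circ f\|_\mu$,
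$$n^2\,\omega^\top\mathbf A\omega\ge\omega^\top\mathbf G\omega-\langle V,V\circ f^n\rangle\ge\big(C^{-1}h^{3d+b+b_0}-C\rho^nh^{-2k_0}\big)\|\omega\|^2.$$
The last step uses Lemmas C.1(a), C.2 and C.3(a). Taking $n=\lceil C\log N\rceil$ proves the claim. ∎

## H Proof of Supporting Lemmas

**Proof of Lemma F.1.** The proof has four steps.

**Step 1: Differentiating an integral operator.** For a kernel $k(x,y)$, define
$$\mathcal D_ik=Y_i^{x}k+Y_i^{y}k+\mathsf d_i(y)k,$$
where the superscript indicates the variable being differentiated. Applying (6) in $y$ gives
$$Y_i\int k(x,y)u(y)\,\mu(dy)=\int(\mathcal D_ik)\,u\,d\mu+\int k\,(Y_iu)\,d\mu.\tag{18}$$

Let $\Psi$ be smooth and supported in $[-2,2]^d$. We claim that, for $|I|=j$,
$$\Big|\mathcal D_I\,\Psi\Big(\frac{y-x}h\Big)\Big|\le C\|\Psi\|_{C^j}\,h^{-j(1-\nu)}\,\mathbb 1\{|x-y|\le2h\}.\tag{19}$$
One application of $Y_i^x+Y_i^y$ to $(y-x)/h$ gives $(Y_i(y)-Y_i(x))/h$. This is $\mathcal O(h^{\nu-1})$ by Hölder continuity. Any $k\ge2$ applications give $\mathcal O(h^{-1})$, which is $\mathcal O(h^{-k(1-\nu)})$ because $\nu\le1/2$. The chain rule and the leaf-smoothness of $\mathsf d_i$ now give (19).

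**Step 2: The local Gram matrix varies slowly along leaves.** For fixed $w\in[-1,1]^d$,
$$\Gamma(x+hw)=\int(\chi\mathbf m\mathbf m^\top)\Big(\frac{y-x}h-w\Big)\mu(dy).$$
By (18) with $u=1$, and by (19), its derivatives in $x$ satisfy
$$\|Y_I\Gamma(x+hw)\|\le Ch^{-j(1-\nu)}M(x).$$
A derivative of $\Gamma^{-1}$ of order $j$ is a sum of products of $k\le j$ derivatives of $\Gamma$, of total order $j$, with $k+1$ factors $\Gamma^{-1}$. Lemma C.3(a) therefore gives
$$\|Y_I\Gamma(x+hw)^{-1}\|\le C\,h^{-j(1-\nu)-b(j+1)}/M(x).\tag{20}$$

**Step 3: Kernel estimates.** Replace the sum in (5) by the corresponding integral and substitute $z=x+hw$:
$$\Pi^0(x,y)=\int_{[-1,1]^d}\varphi(-w)^\top\,\Gamma(x+hw)^{-1}\,\varphi\Big(\frac{y-x}h-w\Big)dw.$$
For $j\ge1$ we have $b(j+1)\le2bj$. Thus (19), (20) and the product rule give
$$|\mathcal D_I\Pi^0(x,y)|\le C\Lambda^j\,\frac{\mathbb 1\{|x-y|\le2h\}}{M(x)}.\tag{21}$$
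The fraction has $\mu$-integral at most $1$ in $y$. Its integral in $x$ is also at most $1$, because $M(x)\ge\mu(B(y,2h))$ whenever $|x-y|\le2h$. By Schur's test, the kernel $\mathcal D_I\Pi^0$ defines an operator of norm at most $C\Lambda^j$ on $L^2(\mu)$. The kernel $X(y)\cdot\nabla_y\Pi^0$ satisfies (21) with an extra factor $N$.

It remains to compare $\Pi$ with $\Pi^0$. Ordinary derivatives satisfy $\|\nabla^n\Gamma(z)\|\le Ch^{-n}M(z)$. By Lemmas C.2 and C.3(a), $\|\nabla^n\Gamma(z)^{-1}\|\le CN^{\ell+2n}$. After $j$ derivatives in $(x,y)$, the summand in (5) therefore has $C^n$ norm in $z$ at most $CN^{\ell+j+2n}$.

By Poisson summation, the average of a function $u$ over $\mathcal Z$ differs from its integral by at most $CN^{-3n}\|u\|_{C^n}$ for $n>d$. Hence $\|\Pi-\Pi^0\|_{C^j}\le CN^{\ell+j-n}$. Taking $n$ large shows that $\|\Pi-\Pi^0\|_{C^j}\le C$ for every $j$. The operator and integral bounds above thus hold for $\Pi$ as well.

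**Step 4: Conclusion.** By repeated use of (18), $Y_I\Pi u$ equals $\Pi Y_Iu$ plus terms of the form
$$\int(\mathcal D_{I'}\Pi)(x,y)\,(Y_{I''}u)(y)\,\mu(dy),\qquad|I'|\ge1,\quad|I'|+|I''|=j.$$
By Lemma C.3(b), the leading terms contribute at most $|u|_j$ to $|\Pi u|_j$. By Step 3, each remaining term has norm at most $C\Lambda^{|I'|}|u|_{|I''|}$. This proves the first inequality. The second follows by applying (18) with $u=1$ to the kernel $X(y)\cdot\nabla_y\Pi$. ∎

**Proof of Lemma F.2.** Write $(\cdot,\cdot)_*$ for the metric in Lemma C.1(c). The $Y_i$ are projections of an orthonormal frame, so $w=\sum_k(w,Y_k)_*Y_k$ for every $w\in E^u$. It follows that
$$Y_i(u\circ f^{-1})=\sum_kK_{ik}\,(Y_ku)\circ f^{-1},\qquad K_{ik}(x)=\big(df^{-1}Y_i(x),\,Y_k(f^{-1}x)\big)_*.$$
The matrix $K(x)$ is leaf-smooth and has operator norm at most $\lambda$. After $j$ differentiations, the derivatives of $u$ of order $j$ are multiplied by $K^{\otimes j}$, whose norm is at most $\lambda^j$. The other terms have lower order and bounded coefficients. Invariance of $\mu$ gives the first inequality.

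The same computation on stable leaves gives
$$|u\circ f|_{j,s}\le\lambda^j|u|_{j,s}+C\sum_{i<j}|u|_{i,s}.$$
The supremum of $|r\circ f^n|$ does not depend on $n$. Induction on $j$, with a geometric sum over $n$, gives the second claim. ∎

**Proof of Lemma F.3.** The fields $Y_i$ and $S_i$ together span the tangent space, uniformly in $x$ and $\theta$. Hence
$$\sum_i(\xi\cdot Y_i)^2+\sum_i(\xi\cdot S_i)^2\ge C^{-1}|\xi|^2.$$
The fields are uniformly continuous. On every sufficiently small ball $U$ and for every $\xi\ne0$, one of the two sums is therefore at least $C^{-1}|\xi|^2$ throughout $U$.

Suppose it is the first. The operator
$$\mathcal L=\sum_k\frac{\xi\cdot Y_k}{2\pi i\sum_l(\xi\cdot Y_l)^2}\,Y_k$$
satisfies $\mathcal Le_\xi=e_\xi$ on $U$. Its coefficients and their leafwise derivatives of each order are $\mathcal O(1/|\xi|)$. Integrating by parts $j$ times using (6) gives (U).

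If it is the second sum, the same argument with the $S_i$, the function $e_{-\xi}$ and Lebesgue measure gives (S). ∎
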